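# A SERIES TEST FOR THE DEFICIENCY OF THE EMPIRICAL DISTRIBUTION FUNCTION WITH RESPECT TO RECURSIVE KERNEL ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $j(n)-n$ be the deficiency of the empirical distribution function with respect to a recursive kernel estimator, under the mean integrated squared error (MISE) weighted by the density. Suppose that the density has a bounded derivative and that the Fourier transform of the kernel has real part at most one. We characterize the distributions for which $\sum (j(n)-n)^+/n^2$ converges for all such kernels and all nonrandom bandwidths tending to zero. They include those whose density vanishes on a set of positive measure. The series test is exact for monotone bandwidths, and the condition on the kernel cannot be dropped. Under a polynomial tail condition, the same test applies to arbitrary estimators, if the deficiency is required uniformly over a contamination neighborhood. For the unweighted MISE and nonnegative observations, the total gain of kernel estimators over all sample sizes $n\ge2$ is at most the population mean, and the constant is sharp.

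## 1. Introduction

Suppose that $X_1,X_2,\ldots$ are independent observations from a distribution function $F$ with density $f$, and let $F_n$ be the empirical distribution function of the first $n$ of them. We measure the error of an estimator $T_n$ by

$$MISE(T_n)=E\int (T_n(x)-F(x))^2f(x)\,dx .$$

If $j(n)$ is the least $i$ with $MISE(F_i)\le MISE(T_n)$, then the deficiency $j(n)-n$ is the number of observations that $T_n$ saves.

Reiss [14] and Falk [5] found that kernel smoothing can save an unbounded number of observations. Hirose [9] proved this for the recursive estimators of Isogai and Hirose [11]. He showed that $\limsup j(n)/n\le1$, and that $j(n)-n\sim\theta\sum_{j\le n}h_j$ when the bias is negligible, where $h_j$ are the bandwidths and $\theta$ is an explicit constant.

For nonrecursive estimators and pointwise error, Berg and Politis [2] obtained the order $n/\log n$ when the characteristic function decays exponentially. They obtained the order $n$, with a fixed bandwidth, when it has compact support; see also Chacón, Monfort and Tenreiro [4]. The closest lower bounds that we know are the second order minimax theorems of Golubev and Levit for Sobolev classes [7] and analytic classes [8].

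We ask how near the deficiency can come to $n$ when $f$ need not be analytic, as for lifetimes or bounded observations. If $f'$ is bounded and $f$ vanishes on a set of positive measure, we prove that

$$\sum_{n=1}^\infty \frac{(j(n)-n)^+}{n^2}<\infty \tag{1.1}$$

for every estimator of [9] whose kernel has a Fourier transform with real part at most one. For these estimators the order $n/\log n$ is therefore impossible, while $n/(\log n)^{1+\delta}$ occurs for a smooth density on $[0,1]$, for each $\delta>0$.

Behind (1.1) lies Beurling's form of the uncertainty principle. It does not apply directly, because the loss ignores the bias wherever $f=0$. In fact we construct an estimator in Hirose's class, violating the kernel condition, that moves nearly all its bias off the support and makes (1.1) fail. Under a tail condition we also bound the deficiency of arbitrary estimators. That bound needs no prescribed smoothness class, since its alternatives are built from shifted and stretched copies of $F$ itself.

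Section 2 describes the estimators, Section 3 states the results, and Section 4 contains the proofs.

## 2. Recursive kernel estimators

For an integrable function $g$ and a scale $h>0$, write $\tilde g(s)=\int e^{-isx}g(x)dx$ and $g_h(x)=g(x/h)/h$. As in [9], $\mathcal K_1$ is the class of real functions $k$ with

$$\int(1+t^2)|k(t)|dt<\infty,\qquad \int k(t)dt=1,\qquad \int tk(t)dt=0 .$$

Put $K(x)=\int_{-\infty}^xk(t)dt$. For nonrandom positive bandwidths $h_j\to0$, the recursive kernel estimator is

$$\hat F_n(x)=\frac1n\sum_{j=1}^nK\Big(\frac{x-X_j}{h_j}\Big). \tag{2.1}$$

We set

$$\psi(k)=2\int tk(t)K(t)dt=\int K(t)(1-K(t))dt,\qquad \mathcal K^*=\{k\in\mathcal K_1:\operatorname{Re}\tilde k\le1\}.$$

We call $k$ *flat-top* if $\tilde k$ is an even, compactly supported $C^\infty$ function with values in $[0,1]$ that equals $1$ on $[-1,1]$. For such a kernel

$$\psi(k)=\frac1{2\pi}\int\frac{1-\tilde k(s)^2}{s^2}ds , \tag{2.2}$$

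which is positive and can be made arbitrarily close to $1/\pi$. The class $\mathcal K^*$ contains all flat-top kernels and all probability densities in $\mathcal K_1$.

## 3. Bounds for the deficiency

We use two conditions on the density.

ASSUMPTION A: $f'$ exists and is bounded.

ASSUMPTION T: $f(x)+|f'(x)|=O(|x|^{-q})$ as $|x|\to\infty$, for some $q>1$.

Under A, $f$ is bounded and tends to zero at infinity, so A is condition (A2) of [9].

Let $\mathcal M$ be the set of all mixtures of the distribution functions $F((x-\mu)/\sigma)$ with $\mu\in R$ and $\sigma\ge1$. Their densities obey the same bounds as $f$ and $f'$. For $0<\varepsilon<1$ put

$$\mathcal N_\varepsilon=\{(1-\varepsilon)F+\varepsilon G:G\in\mathcal M\},\qquad d_\varepsilon(n)=\inf_{G\in\mathcal N_\varepsilon}(j_G(n)-n),$$

where $j_G(n)$ is $j(n)$ computed with $G$ as the true distribution. Thus $d_\varepsilon(n)$ is the saving that is guaranteed when a fraction $\varepsilon$ of the population may be shifted or stretched.

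Put $D_n=n-6n^2MISE(T_n)$. Since $MISE(F_n)=1/(6n)$,

$$j(n)-n=\Big\lceil \frac{D_n}{1-D_n/n}\Big\rceil\ \ge D_n . \tag{3.1}$$

We first give a uniform version of Lemma 3.3 of [9].

**LEMMA 3.1.** *Assume A and $k\in\mathcal K_1$. Let the true distribution be $G\in\mathcal M$, with density $g$, and put*

$$B_n=\int(E\hat F_n-G)^2g\,dx,\qquad \theta_G=6\psi(k)\int g^2dx .$$

*Then, uniformly in $G$, the estimator (2.1) satisfies*

$$D_n=\theta_G\sum_{j=1}^nh_j+O\Big(\sum_{j=1}^nh_j^2\Big)+O\big(nB_n^{1/2}\big)-6n^2B_n .$$

We write $\theta=\theta_F$. To measure the smoothness of $F$, let $Z_h$ be the set of real integrable $\zeta$ with $\tilde\zeta=0$ on $[-1/h,1/h]$, and define

$$a(h)=\sup\{|F*\zeta(0)|:\zeta\in Z_h,\ \|\zeta\|_1\le1\}.$$

This is the dual form of the error of best uniform approximation of $F$ by functions of exponential type $1/h$. Set

$$h^*(\delta)=\sup\{h\in(0,1]:a(h)\le\delta\},\qquad \Lambda(F)=\int_0^1\log\frac1{a(h)}\,dh .$$

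We write $a>0$ if $a(h)>0$ for all $h>0$. In that case $h^*(\delta)\to0$ as $\delta\to0$.

**LEMMA 3.2.** *Assume A.*

(i) *The function $a$ is nondecreasing and left continuous, and*

$$a(h)\le\min\Big\{\frac12,\ Ch,\ \frac1\pi\int_{1/h}^\infty\frac{|\tilde f(s)|}{s}ds\Big\}.$$

(ii) *If $k$ is flat-top and $G\in\mathcal M$, then $\sup|G-k_h*G|\le(1+\|k\|_1)a(h)$.*

(iii) *For each $\gamma>0$, $\sum_n h^*(n^{-\gamma})/n<\infty$ if and only if $\Lambda(F)<\infty$.*

The function $h^*$ controls the deficiency from both sides.

**PROPOSITION 3.1.** *Assume A.*

(i) *For every estimator (2.1) with $k\in\mathcal K^*$ there is a constant $C$ such that*

$$j(n)-n\le C\{nh^*(n^{-1/24})+n^{11/12}\}.$$

(ii) *Suppose that $a>0$. Let $k$ be flat-top and $h_j=h^*(j^{-\gamma})$, where $1/2<\gamma<1$. Then*

$$d_\varepsilon(n)\ge\{(1-\varepsilon)^2\theta+o(1)\}\,nh^*(n^{-\gamma})-Cn^{2-2\gamma}.$$

The next bound holds for all estimators, including those with data-driven bandwidths.

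**THEOREM 3.1.** *Assume A, T and $a>0$. Let $0<\varepsilon<1$ and $0<\gamma<1/2$. For every sequence of estimators, as $n\to\infty$,*

$$d_\varepsilon(n)\le\Big\{\frac6\pi\int f^2dx+o(1)\Big\}\,nh^*(n^{-\gamma})+n^{1-(1-2\gamma)/12}.$$

If $\log(1/a(h))\sim ch^{-\rho}$ as $h\to0$, then $h^*(n^{-\gamma})\sim\{c/(\gamma\log n)\}^{1/\rho}$. Letting $\gamma\to1/2$ and $\psi(k)\to1/\pi$ in the last two results gives the following.

**COROLLARY 3.1.** *Assume A, T and $\log(1/a(h))\sim ch^{-\rho}$ with $c,\rho>0$. Put*

$$s_n=\frac{6n}\pi\Big(\frac{2c}{\log n}\Big)^{1/\rho}\int f^2dx .$$

*Every sequence of estimators has $\limsup d_\varepsilon(n)/s_n\le1$. For each $\delta>0$, some estimator (2.1) has $\liminf d_\varepsilon(n)/s_n\ge(1-\delta)(1-\varepsilon)^2$.*

*Example 3.1.* For the standard normal density, $c=1/2$, $\rho=2$ and $s_n=3\pi^{-3/2}n/\sqrt{\log n}$. For the density $(2\pi x^3)^{-1/2}e^{-1/(2x)}$ on $x>0$, we have $c=1$, $\rho=1/2$ and $s_n=12n/(\pi\log n)^2$.

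We now state the series test.

**THEOREM 3.2.** *Under A, the following are equivalent.*

(i) $\Lambda(F)<\infty$.

(ii) *The series (1.1) converges for every estimator (2.1) with $k\in\mathcal K^*$.*

*If T also holds, then for each $0<\varepsilon<1$ they are equivalent to*

(iii) $\sum_n d_\varepsilon(n)^+/n^2<\infty$ *for every sequence of estimators.*

*Under A, condition* (i) *holds whenever $f$ vanishes on a set of positive Lebesgue measure.*

The test is exact even on a bounded interval.

**THEOREM 3.3.** *Let $k$ be flat-top, $h_n\downarrow0$ and $\sum h_n=\infty$. There is a density that satisfies A, vanishes outside $[0,1]$ and has*

$$j(n)-n\sim\theta\sum_{j=1}^nh_j \tag{3.2}$$

*if and only if $\sum h_n/n<\infty$. In that case the density can be taken infinitely differentiable.*

The class $\mathcal K^*$ in Theorem 3.2 cannot be replaced by $\mathcal K_1$.

**THEOREM 3.4.** *Let $0<e_n=o(n)$. There are a density that satisfies A and vanishes on $(-\infty,0]$, a kernel $k\in\mathcal K_1$ with $\psi(k)>0$, and bandwidths $h_n\downarrow0$, such that (3.2) holds, the series (1.1) diverges, and*

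$$\limsup_{n\to\infty}\,(j(n)-n)/e_n=\infty .$$

Finally, consider the unweighted error $MISE_0(T_n)=E\int(T_n-F)^2dx$. Here a finite-sample bound holds without Assumption A and without the restriction to $\mathcal K^*$.

**THEOREM 3.5.** *Suppose that $X_1\ge0$ and $EX_1<\infty$. Let $T_n(x)=n^{-1}\sum_{j\le n}K_{jn}(x-X_j)$, where the $K_{jn}$ are the integrals of arbitrary nonrandom kernels $k_{jn}\in\mathcal K_1$. Then*

$$\sum_{n=2}^\infty\{MISE_0(F_n)-MISE_0(T_n)\}^+\le EX_1 .$$

*The right side cannot be replaced by $cEX_1$ with $c<1$, even for gamma densities and estimators (2.1) with flat-top kernels.*

## 4. The proofs

Throughout, $C$ denotes constants that may change from line to line, and $H$ is the indicator of $[0,\infty)$. We let $\ell$ be a flat-top kernel rescaled so that $\tilde\ell$ vanishes outside $(-1,1)$, and put $L(x)=\int_{-\infty}^x\ell(t)dt$.

**PROOF OF LEMMA 3.1.** Let $\beta_j=G-k_{h_j}*G$, so that $|\beta_j|\le Ch_j$. Let $r$ be the density of $X_1-X_2$. Writing $K^2=K-K(1-K)$, we get

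$$\int Var\,K\Big(\frac{x-X_j}{h_j}\Big)g(x)dx=\frac16+\int\{\beta_j(2G-1)-\beta_j^2\}g\,dx-h_j\int K(t)(1-K(t))r(h_jt)dt .$$

Now $r(0)=\int g^2$, $r$ has Lipschitz constant at most $\sup|f'|$, and $\int|tK(1-K)|dt<\infty$. Hence the last term is $-h_j\theta_G/6+O(h_j^2)$. By the Cauchy–Schwarz inequality,

$$\Big|\sum_{j\le n}\int\beta_j(2G-1)g\,dx\Big|\le nB_n^{1/2}.$$

Summing over $j$ and adding $n^2B_n$ gives $n^2MISE(\hat F_n)$, and the lemma follows. ∎

**PROOF OF LEMMA 3.2.** (i) Monotonicity is clear. If $\zeta\in Z_h$, then $\zeta_t\in Z_{th}$, and $\zeta_t\to\zeta$ in $L_1$ as $t\uparrow1$. This gives left continuity. Since $\int\zeta=0$ and $|F-1/2|\le1/2$, we have $a\le1/2$. Next,

$$\sup|F-\ell_t*F|\le Ct , \tag{4.1}$$

and $\ell_h*\zeta=0$ for $\zeta\in Z_h$. Hence $a(h)\le Ch$.

Suppose that $\zeta\in Z_h$ and that $\tilde\zeta$ has compact support. Take a Schwartz function $\chi$ with $\tilde\chi(s)=1/(is)$ on that support. Then $\zeta=\chi'*\zeta$, so $F*\zeta=f*\chi*\zeta$, and Fourier inversion gives

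$$F*\zeta(0)=\frac1\pi\operatorname{Im}\int_0^\infty\tilde f(s)\tilde\zeta(s)\frac{ds}s . \tag{4.2}$$

For general $\zeta\in Z_h$, apply (4.2) to $\zeta*\ell_t$ and let $t\to0$. This proves the third bound.

(ii) For any probability density $w$, every translate of $w-k_h*w$ lies in $Z_h$ and has norm at most $1+\|k\|_1$. Letting $w$ shrink to the origin proves (ii) for $G=F$. For $F((x-\mu)/\sigma)$ the same bound holds with $a(h/\sigma)\le a(h)$, and it passes to mixtures.

(iii) Since $h^*(\delta)=\int_0^1I(a(h)\le\delta)dh$, the series equals

$$\int_0^1\sum_{n\le a(h)^{-1/\gamma}}\frac1n\,dh ,$$

which lies between $\Lambda(F)/\gamma$ and $1+\Lambda(F)/\gamma$. ∎

**VERIFICATION OF EXAMPLE 3.1.** For $s>0$ the two transforms are $e^{-s^2/2}$ and $e^{-(1+i)\sqrt s}$. Lemma 3.2(i) bounds $a(h)$ from above. For the lower bound use (4.2) with $\tilde\zeta(s)=z\tilde\ell(s-1-1/h)$ on $s>0$, where $|z|=1$; then $\|\zeta\|_1\le2\|\ell\|_1$. The argument of $\tilde f$ varies by $o(1)$ on $[1/h,2+1/h]$, so a suitable $z$ gives $a(h)\ge h|\tilde f(2+1/h)|/C$. The values of $\int f^2$ are $1/(2\sqrt\pi)$ and $1/(2\pi)$. ∎

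**PROOF OF PROPOSITION 3.1.** (i) By Lemma 3.1, $D_n\le C\sum_{j\le n}h_j+C=o(n)$. Hence (3.1) gives

$$j(n)-n\le C\sum_{j\le n}h_j+C. \tag{4.3}$$

We need only consider those $n$ with $j(n)>n$. For them $B_n\le MISE(\hat F_n)<1/n$.

Let $\beta=F-E\hat F_n$. Then $\beta'=f-n^{-1}\sum_jk_{h_j}*f$ and $\|\beta'\|_2\le C$. For $\delta>0$ split $f=\min(f,\delta)+(f-\delta)^+$. The first part has $L_2$ norm at most $\delta^{1/2}$, and the second is Lipschitz with compact support. Integrating by parts and using $\int_{f>\delta}f^{-1}dx\le\delta^{-2}$, we obtain

$$\int\beta'f\,dx\le C\delta^{1/2}-\int_{f>\delta}\beta f'dx\le C\delta^{1/2}+CB_n^{1/2}/\delta .$$

Take $\delta=n^{-1/3}$. By Parseval's identity,

$$\frac1n\sum_{j=1}^n\int\{1-\operatorname{Re}\tilde k(h_js)\}|\tilde f(s)|^2ds\le Cn^{-1/6}. \tag{4.4}$$

The integrands are nonnegative because $k\in\mathcal K^*$.

Choose $s_0\ge\max_jh_j$ such that $\operatorname{Re}\tilde k(s)\le1/2$ for $|s|\ge s_0$. By Lemma 3.2(i) and the Cauchy–Schwarz inequality, $a(h)^2\le\int_{1/h}^\infty|\tilde f|^2ds$ for $h\le1$. Thus (4.4) yields

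$$\frac1n\sum_{j=1}^na(h_j/s_0)^2\le Cn^{-1/6}.$$

At most $Cn^{11/12}$ indices $j\le n$ can therefore have $a(h_j/s_0)>n^{-1/24}$. All the others have $h_j\le s_0h^*(n^{-1/24})$. With (4.3) this proves (i).

(ii) Left continuity gives $a(h_j)\le j^{-\gamma}$. By Lemma 3.2(ii), $nB_n^{1/2}\le Cn^{1-\gamma}$ uniformly on $\mathcal M$. On $\mathcal N_\varepsilon$ we have $\theta_G\ge(1-\varepsilon)^2\theta$. Also $\sum_{j\le n}h_j\ge nh^*(n^{-\gamma})$, which tends to infinity because $a(h)\le Ch$. Consequently $\sum_{j\le n}h_j^2=o(\sum_{j\le n}h_j)$. Lemma 3.1 and (3.1) now give (ii). ∎

For Theorem 3.1 we need to express $\ell_h$ as a signed mixture of shifted and stretched copies of $f$. We use a truncated form of Calderón's reproducing formula [3].

**LEMMA 4.1.** *Assume A. If $h\le1$ and $a(h)>0$, there is a real signed measure $\nu$ on $R\times[1,\infty)$ such that*

$$\ell_h(x)=\int f_\sigma(x-\mu)\,d\nu(\mu,\sigma),\qquad \|\nu\|\le\frac C{a(h)}\log^2\frac1{a(h)} .$$

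*Here $\|\nu\|$ is the total variation, and $C$ depends only on $f$ and $\ell$.*

PROOF. Write $a=a(h)$. Fix $\omega\in(0,1]$ such that $\tilde f$ has no zero in $[-\omega,\omega]$. By Wiener's lemma [12, Chapter VIII] there is $w\in L_1$ with $\tilde w\tilde f=1$ on this interval.

Choose an integer $J\ge0$ with $b=2^Jh\in[1/\omega,2/\omega)$. By Lemma 3.2(i), $J\le C\log(1/a)$. The identity $\ell_b=f*(w*\ell_b)$ represents $\ell_b$ with $\sigma=1$ and total variation at most $C$.

The function $\{\tilde\ell(s)-\tilde\ell(2s)\}I(s>0)$ is the transform of a Schwartz function $\chi$. Put $\xi=\sum_{m=0}^{J-1}\chi_{2^mh}$. Then

$$\ell_h-\ell_b=2\operatorname{Re}\xi,\qquad \|\xi\|_1\le CJ,$$

and $\tilde\xi$ is supported in $[c_1,1/h]$, where $c_1\in(0,1)$ does not depend on $h$.

Take an element of $Z_h$ that nearly attains $a(h)$, and convolve it with $\ell_t$, where $t=a/C$ and $C$ is large. By (4.1) we get a function $\zeta$ with $\|\zeta\|_1\le C$ and $|F*\zeta(0)|\ge a/2$, whose transform is supported in $1/h\le|s|\le1/t$. By (4.2), the number

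$$z=\int_0^\infty\tilde f(s)\tilde\zeta(s)\frac{ds}s$$

satisfies $|z|\ge\pi a/2$. Put $S=1/(c_1t)$. For every $s\in[c_1,1/h]$,

$$\int_1^S\tilde f(\sigma s)\tilde\zeta(\sigma s)\frac{d\sigma}\sigma=z .$$

Comparing Fourier transforms, we find

$$\xi=\frac1z\int_1^Sf_\sigma*(\zeta_\sigma*\xi)\frac{d\sigma}\sigma .$$

This represents $\xi$ with total variation at most $CJ(\log S)/a$. Adding the representations of $\ell_b$ and $2\xi$ and taking real parts proves the lemma. ∎

**PROOF OF THEOREM 3.1.** Put

$$\eta=(1-2\gamma)/6,\qquad N=\lceil n^\eta\rceil,\qquad \tau=n^{\eta-1/2},\qquad h=(1+1/n)h^*(n^{-\gamma}).$$

Then $h\to0$, and $a(h)>n^{-\gamma}$ for large $n$.

*Step 1: the directions of perturbation.* Let $w$ be the probability density proportional to $(1+|x|)^{-q}$. Put

$$g=(1-\varepsilon/2)f+(\varepsilon/2)f*w ,$$

let $G$ be its distribution function, and let $\|\cdot\|_g$ be the norm of $L_2(g\,dx)$. We have $\int g^2\le\int f^2$. By T, $g/w$ is bounded above and away from zero, and $|g'|\le Cw$. Therefore

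$$|g(y-t)-g(y)|\le C|t|(1+|t|)^qg(y). \tag{4.5}$$

Let $\phi^x(y)=I(y\le x)-G(x)$, and put

$$V=\int(L-H)^2dt=\frac1{2\pi}\int\frac{(1-\tilde\ell(s))^2}{s^2}ds .$$

By the choice of $\ell$, $V$ can be made arbitrarily close to $1/\pi$. Since $(\ell_h*\phi^x-\phi^x)(y)=(L-H)((x-y)/h)$ and $\int g(y+t)g(y)dy\le\int g^2$,

$$\int\|\ell_h*\phi^x-\phi^x\|_g^2\,g(x)dx\le hV\int f^2dx .$$

Divide $R$ into intervals $I_1,\dots,I_N$ of $G$-probability $1/N$. Choose $x_i\in I_i$ at which $\|\ell_h*\phi^x-\phi^x\|_g^2$ does not exceed its $G$-average over $I_i$, and set

$$v^i=\ell_h*(g\phi^{x_i}).$$

Then $\int v^i=0$, and (4.5) shows that $v^i/g=\ell_h*\phi^{x_i}+O(h)$ uniformly. Moreover $\|\phi^x-\phi^{x_i}\|_g^2\le1/N$ for $x\in I_i$. Minkowski's inequality gives

$$Q_n:=\sum_{i=1}^N\int_{I_i}\|v^i/g-\phi^x\|_g^2\,g(x)dx\le\Big\{\Big(hV\int f^2dx\Big)^{1/2}+Ch+N^{-1/2}\Big\}^2 . \tag{4.6}$$

*Step 2: a parametric family in $\mathcal N_\varepsilon$.* Convolve the measure of Lemma 4.1 with $g\phi^{x_i}$ in the variable $\mu$. This represents $v^i$ by a measure $\nu^i$ of total mass zero, with $\|\nu^i\|\le Cn^\gamma\log^2n$. Hence

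$$m:=\tau\sum_i\|\nu^i\|\le Cn^{-\eta}\log^2n .$$

For $t\in[-\tau,\tau]^N$ define

$$g^t(x)=(1-m)g(x)+\sum_{i=1}^N\int f_\sigma(x-\mu)\,d(\tau|\nu^i|+t_i\nu^i).$$

The added measures are nonnegative and have total mass $m$. So $g^t$ is a probability density, $g^t\ge(1-m)g$, and $\partial g^t/\partial t_i=v^i$. For large $n$ its mixing measure gives mass at least $(1-m)(1-\varepsilon/2)\ge1-\varepsilon$ to $(\mu,\sigma)=(0,1)$. Its distribution function $G^t$ thus belongs to $\mathcal N_\varepsilon$.

*Step 3: the Bayes risk.* Give the $t_i$ independent prior densities $\tau^{-1}\cos^2(\pi t_i/(2\tau))$. We use the van Trees inequality [6] in the following form. Suppose that a positive density is affine in a parameter with this prior, and has Fisher information at most $J$. Then every estimator, based on $n$ observations, of an affine function of the parameter with slope $u$ has Bayes quadratic risk at least $u^2/(nJ+\pi^2\tau^{-2})$.

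Fix $x\in I_i$ and condition on all coordinates except $t_i$. The slope of $G^t(x)$ is $u=\int\phi^xv^idy$, and we may take $J=\|v^i/g\|_g^2/(1-m)$. Since $u^2/y\ge2u-y$ for $y>0$, the Bayes risk at $x$ is at least

$$\frac{1-m}n\big\{2u-\|v^i/g\|_g^2-\pi^2n^{-2\eta}\big\}
=\frac{1-m}n\big\{G(x)(1-G(x))-\|v^i/g-\phi^x\|_g^2-\pi^2n^{-2\eta}\big\}.$$

The weight $g^t$ in the loss is at least $(1-m)g$. Integrating over $x$, we find a $t$ under which

$$MISE(T_n)\ge\frac{(1-m)^2}n\Big(\frac16-Q_n-\pi^2n^{-2\eta}\Big).$$

By (3.1) and (4.6), for each fixed $\delta>0$,

$$d_\varepsilon(n)\le\Big\{6(1+\delta)V\int f^2dx+o(1)\Big\}nh+O(n^{1-\eta}\log^2n).$$

The last term is eventually below $n^{1-\eta/2}$. Letting $\delta\to0$ and $V\to1/\pi$ proves the theorem. ∎

**PROOF OF THEOREM 3.2.** If $\Lambda(F)<\infty$, then $a>0$. By Lemma 3.2(iii), Proposition 3.1(i) gives (ii) and Theorem 3.1 gives (iii).

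Suppose that $\Lambda(F)=\infty$, and take a flat-top kernel. If $a>0$, Proposition 3.1(ii) with $\gamma=3/4$ and Lemma 3.2(iii) give $\sum d_\varepsilon(n)^+/n^2=\infty$. If $a(b)=0$ for some $b>0$, take $h_j=b/\log(j+2)$. Then $B_n=0$ on $\mathcal M$ by Lemma 3.2(ii), and Lemma 3.1 gives $d_\varepsilon(n)\ge n/(C\log n)$ for large $n$. Since $j(n)-n\ge d_\varepsilon(n)$, both (ii) and (iii) fail in either case.

For the last assertion we use Beurling's theorem [13, Chapter VII.B]: *if a finite complex measure $\mu$ on $R$ satisfies*

$$\int_0^\infty\frac{\log|\mu|([x,\infty))}{1+x^2}dx=-\infty ,$$

*and its Fourier transform vanishes on a set of positive measure, then $\mu=0$.*

Let $v=f\ell$. It is not identically zero, because $\ell$ is analytic. Since $v,v'\in L_2$, the transform $\tilde v$ is integrable and $\int_S^\infty|\tilde v|ds\le CS^{-1/2}$. For $s\ge1+1/h$,

$$\tilde v(s)=-\int F(x)\{\ell(x)e^{-isx}\}'dx .$$

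The real and imaginary parts of $\{\ell(x)e^{-isx}\}'$ lie in $Z_h$, so $|\tilde v(s)|\le Cs\,a(h)$. Therefore

$$\int_{1+1/h}^\infty|\tilde v|ds\le C\inf_{S>0}\{S^2a(h)+S^{-1/2}\}\le Ca(h)^{1/5}.$$

If $\Lambda(F)=\infty$, the substitution $x=1+1/h$ shows that $d\mu=\tilde v\,ds$ satisfies Beurling's integral condition. Then $v$, and hence $f$, cannot vanish on a set of positive measure. ∎

**PROOF OF THEOREM 3.3.** If (3.2) holds, then $\sum_nn^{-2}\sum_{j\le n}h_j<\infty$ by Theorem 3.2. This is equivalent to $\sum h_j/j<\infty$.

For the converse we use the infinite convolution familiar from Ingham [10]. Put $b_i=h_{2^i}$. Then $\sum b_i<\infty$, and we choose $i_0$ with $8\sum_{i\ge i_0}b_i\le1$. Let $f$ be the density of the sum of independent variables uniform on $[0,8b_i]$, $i\ge i_0$. For every $p\ge i_0$,

$$|\tilde f(s)|\le(4b_p|s|)^{-(p-i_0+1)}.$$

Thus $f$ is infinitely differentiable, and it vanishes outside $[0,1]$. For $2^p\le j<2^{p+1}$, Lemma 3.2(i) gives

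$$a(h_j)\le a(b_p)\le4^{-(p-i_0+1)}\le Cj^{-2}.$$

Hence $nB_n^{1/2}=O(1)$ by Lemma 3.2(ii), and (3.2) follows from Lemma 3.1 and (3.1). ∎

**PROOF OF THEOREM 3.4.** Put $\lambda=1/16$, $b_0=1$ and $n_0=0$. For $p=1,2,\ldots$ set

$$b_p=\min\{16^{-p}b_{p-1},\,(n_{p-1}+1)^{-2}\},$$

and then choose $n_p>n_{p-1}$ so large that

$$n_pb_p\ge p\,e_{n_p},\qquad b_p\sum_{n_{p-1}<j\le n_p}\frac1j\ge1. \tag{4.7}$$

Let $h_j=b_p$ for $n_{p-1}<j\le n_p$.

*Step 1: the distribution.* Let $Y_0,Y_1,\ldots$ be independent. Let $Y_0$ have density $x^2e^{-x}/2$ on $x>0$. For $i\ge1$ let $Y_i$ be zero with probability $\lambda$, and otherwise exponential with mean $b_i/\lambda$. Let $F$ and $F^{[p]}$ be the distribution functions of $\sum_{i\ge0}Y_i$ and $\sum_{i\le p}Y_i$. Then A holds, $f=0$ on $(-\infty,0]$, and

$$\sup|F-F^{[p]}|\le C\sum_{i>p}EY_i\le Cb_{p+1}. \tag{4.8}$$

The Laplace–Stieltjes transform of $F^{[p]}$ is

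$$\Phi_p(z)=(1+z)^{-3}\prod_{i=1}^p\frac{1+b_iz}{1+b_iz/\lambda}.$$

*Step 2: the kernel.* Form a list of positive numbers $\alpha$ as follows. For each $p\ge1$, include $b_p$ three times, and include $\lambda b_p/b_i$ for $1\le i<p$. The sum of the list is at most $\sum_p(p+2)16^{-p}<1/4$. Define

$$W(z)=\prod_\alpha\frac{z+\alpha}{z-\alpha},\qquad u(z)=\frac{z+\lambda}{z+1}\Big(\frac z{z-\lambda}\Big)^7W(z).$$

The Blaschke product $W$ is analytic and bounded by one in $\operatorname{Re}z<0$, and $W(-1)\ge1-2\sum\alpha>1/2$.

For real $s\ne0$ we have $W(is)=e^{i\vartheta(s)}$, with $\vartheta$ real and $\vartheta'(s)=\sum2\alpha/(s^2+\alpha^2)$. So the $m$th derivative of $W(is)$ is $O(|s|^{-2m})$ as $s\to0$. It follows that $u(is)$ is three times continuously differentiable, and vanishes at $0$ together with these derivatives. Also $u$ is analytic at infinity, with $u(\infty)=1$.

Thus $1-u(is)$ and its first three derivatives belong to $L_2$. It is therefore the transform of a real function $k$ with $\int(1+t^6)k^2dt<\infty$. By the Cauchy–Schwarz inequality and the behavior at $s=0$, we have $k\in\mathcal K_1$.

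The function $y=H-K$ has transform $u(is)/(is)$ and integral zero. Hence

$$\psi(k)=2\int_0^\infty y\,dt-\int y^2dt .$$

Since $|\tilde y(s)|^2\le1/(1+s^2)$, we have $\int y^2dt\le1/2$. The only pole of $u(z)/z$ in the left half-plane is $-1$. Fourier inversion and Jordan's lemma give

$$y(t)=(1-\lambda)(1+\lambda)^{-7}W(-1)e^{-t}\qquad(t>0).$$

Consequently $\psi(k)\ge\frac{15}{16}\big(\frac{16}{17}\big)^7-\frac12>0$.

*Step 3: the bias.* By Fourier inversion,

$$(F^{[p]}-k_{b_p}*F^{[p]})(x)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}e^{zx}\,\frac{u(b_pz)\Phi_p(z)}z\,dz .$$

All the poles in the left half-plane cancel:

- The pole of $u(b_pz)$ at $-1/b_p$ is cancelled by the factor $1+b_pz$ of $\Phi_p$.
- The pole of $\Phi_p$ at $-\lambda/b_p$ is cancelled by the factor $b_pz+\lambda$ of $u(b_pz)$.
- The poles of $\Phi_p$ at $-1$ and at $-\lambda/b_i$, $1\le i<p$, are cancelled, with multiplicity, by zeros of $W(b_pz)$.

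So $u(b_pz)\Phi_p(z)/z$ is analytic in the left half-plane, continuous on its closure, and $O(|z|^{-4})$ at infinity. By Cauchy's theorem the integral vanishes for $x\ge0$.

With (4.8), this gives for $n_{p-1}<j\le n_p$

$$\sup_{x\ge0}|F-k_{h_j}*F|\le Cb_{p+1}\le Cj^{-2}.$$

As $f$ vanishes for $x<0$, we conclude that $nB_n^{1/2}=O(1)$. Lemma 3.1 and (3.1) give (3.2). The remaining assertions follow from (3.2) and (4.7). ∎

**PROOF OF THEOREM 3.5.** Put $p=p(s)=|\tilde f(s)|^2$. Parseval's identity gives

$$MISE_0(T_n)=\frac1{2\pi}\int\Big\{p\,\Big|1-\frac1n\sum_j\tilde k_{jn}\Big|^2+\frac{1-p}{n^2}\sum_j|\tilde k_{jn}|^2\Big\}\frac{ds}{s^2}. \tag{4.9}$$

For $F_n$ the expression in braces is $(1-p)/n$. Its minimum over all complex values of the $\tilde k_{jn}$ is $p(1-p)/(np+1-p)$, as in Watson and Leadbetter [15] and Abdous [1]. For $p>0$ the differences satisfy

$$\sum_{n\ge2}\frac{(1-p)^2}{n(np+1-p)}\le\int_1^\infty\frac{(1-p)^2dt}{t(tp+1-p)}=(1-p)\log\frac1p\le\log\frac1p .$$

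The function $\Phi(z)=Ee^{-zX_1}$ is bounded and analytic in the right half-plane, and continuous on its closure. By Jensen's inequality and the Poisson majorization of the subharmonic function $\log|\Phi|$, for $y>0$,

$$-yEX_1\le\log\Phi(y)\le\frac y{2\pi}\int\frac{\log p(s)}{s^2+y^2}ds .$$

Dividing by $y$ and letting $y\downarrow0$, we get

$$\frac1{2\pi}\int\frac{\log(1/p(s))}{s^2}ds\le EX_1 .$$

This proves the inequality.

For sharpness take the gamma density with shape $N$ and scale one, so that $EX_1=N$ and $p=(1+s^2)^{-N}$. Fix $\delta>0$ and a flat-top kernel $k$, and define $h_j$ by

$$(1+h_j^{-2})^N=(j+1)^{1+\delta}.$$

Then $h_j\le h_1=O(\sqrt N)$, and $p(s)\le(j+1)^{-1-\delta}$ wherever $\tilde k(h_js)\ne1$. Hence

$$\|F-k_{h_j}*F\|_2^2\le h_j(j+1)^{-1-\delta}.$$

By the inequalities of Minkowski and Hardy, the integrated squared biases of $\hat F_n$, summed over $n$, are $O(\sqrt N)$. By (4.9) and (2.2), the reductions in integrated variance, summed over $n\ge2$, are at least

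$$\psi(k)\sum_{j\ge1}\frac{h_j}{j+1}\{1-(j+1)^{-1-\delta}\}\ge\psi(k)\int_2^\infty\big(t^{(1+\delta)/N}-1\big)^{-1/2}\frac{dt}t-O(\sqrt N).$$

Since $\int_0^\infty(e^y-1)^{-1/2}dy=\pi$, the right side is asymptotic to $\pi\psi(k)N/(1+\delta)$ as $N\to\infty$. Letting $\delta\to0$ and $\psi(k)\to1/\pi$ shows that the constant cannot be lowered. ∎
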